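# The Strength of Path-Block-Cycle Inequalities with Bounded Numbers of Common Nodes and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-block-cycle (PBC) inequalities are cutting planes for partitioning the $n$ nodes of a graph into shores of at most $b$ nodes. Sørensen characterized the facets among those whose cycles have two common nodes. We ask how much is lost by restricting the number of common nodes or the number of cycles.

For unit node weights and nonnegative edge weights, we determine up to absolute constant factors the worst-case integrality gap of the relaxation formed by the bounds, the triangle, star and cycle inequalities, and all PBC inequalities with at most $t$ common nodes and at most $r$ cycles. The result covers all $n>b\ge2$, $t\ge2$ and $r\ge1$. With two common nodes the gap is $\Theta(\min\{n-b,\sqrt b\})$, as it is without PBC inequalities. With all PBC inequalities it is $\Theta(\log(1+\min\{n-b,b\}))$. In between there is an exact threshold, at which one additional cycle can reduce the gap from $\Theta(b^{1/2})$ to $\Theta(b^{1/4})$.

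*Keywords:* graph partitioning, integrality gap, polyhedral combinatorics
*MSC:* 90C27, 90C57

## 1. Introduction

Cutting-plane methods for the node-capacitated graph partitioning problem use several large classes of valid inequalities. The PBC inequalities form one such class. De Souza & Laurent [5] introduced them for the equicut polytope, and Ferreira *et al.* [7, 8] generalized them and used them in computations. Sørensen [17] determined which of the inequalities with two common nodes define facets, and he strengthened those with more than $2b$ nodes.

These results do not say how much of the power of the whole class is already present with two common nodes. More generally, one may ask how many common nodes and how many cycles are needed to obtain a lower bound of a given quality. To our knowledge this question has not been considered. We answer it up to constant factors, comparing relaxations by their worst case as Goemans [9] did for the traveling salesman problem.

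The rest of this section defines the relaxations, describes the result and reviews related work. Section 2 shows how to round a point that satisfies the inequalities. Section 3 constructs points that are expensive to round. Section 4 combines the two into the main theorem, and Section 5 closes with some remarks.

### 1.1. The problem and notation

Let $K_n=(V_n,E_n)$ be the complete graph and let $2\le b<n$. We write
$$a=n-b,\qquad m=\min\{a,b\}.$$
A partition of $V_n$ is *feasible* if each of its shores has at most $b$ nodes. The number of shores is unrestricted. Given weights $w\ge0$ on a graph $G=(V_n,E)$, let $\mathrm{OPT}(w)$ be the least weight of the edges cut by a feasible partition.

The incidence vector of every feasible multicut satisfies $0\le y\le1$ and the triangle, star and cycle inequalities
$$y_{ij}+y_{ik}\ge y_{jk}\qquad(i,j,k\text{ distinct}),\tag{1}$$
$$y(\delta(i))\ge n-b\qquad(i\in V_n),\tag{2}$$
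$$y(C)\ge2\qquad(C\text{ a cycle with }|C|\ge b+1).\tag{3}$$
We regard $y_{uv}$ as a distance, with $y_{vv}=0$. Lengths and diameters refer to $y$, and $N(v,\theta)=\{u:y_{uv}\le\theta\}$. From (2) and $y\le1$ we get
$$\sum_{v\in U}y_{iv}\ge|U|-b\qquad(i\in U\subseteq V_n).\tag{4}$$

### 1.2. The PBC relaxations

A PBC with $s$ cycles has *common nodes* $i_1,\dots,i_q$, where $q\ge2$, in cyclic order. Each node $i_j$ is joined to $i_{j+1}$ by a *block* of $s$ paths. The sets of inner nodes of the $qs$ paths are disjoint and may be empty, and each cycle takes one path from every block.

The *size* of a path is its number of inner nodes, and *deleting* a path means deleting these nodes. The length $y(H)$ of a PBC $H$ is the sum of the lengths of its paths.

**Proposition 1** (Ferreira *et al.* [7]). *The PBC inequality $y(H)\ge2s$ is valid if and only if at least $b+1$ nodes of $H$ remain after deleting any $s-1$ paths.*

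For integers $t\ge2$ and $r\ge1$, let $\mathcal R_{t,r}$ be the set of $y\in[0,1]^{E_n}$ that satisfy (1)–(3) and all valid PBC inequalities with $q\le t$ and $2\le s\le r$. Let $\gamma_{t,r}(n,b)$ be the least $\gamma$ such that
$$\mathrm{OPT}(w)\le\gamma\min\{w^Ty:y\in\mathcal R_{t,r}\}\qquad\text{for all }w\ge0.$$

The following condition separates two regimes:
$$(t-1)(\min\{a,r\}+1)\ge b-1.\tag{5}$$
Put
$$A=\min\Big\{\frac ar,\sqrt{\frac br}\Big\},\qquad
B=\begin{cases}\sqrt{b/t}&\text{if (5) holds,}\\ \min\{a,\sqrt b,\,b/t\}&\text{otherwise.}\end{cases}$$
Our main result, Theorem 14, is that
$$\gamma_{t,r}(n,b)=\Theta\big(\log(1+m)+A+B\big).$$
All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

### 1.3. Related work and random decompositions

Inequalities (1) and (4) are spreading-metric constraints. Even *et al.* [6] rounded such constraints with a logarithmic loss, allowing the capacity to be exceeded by a constant factor. Lee [12] obtained an $O(\log b)$-approximation that respects the capacity. He removes the excess with the bisection algorithm of Räcke [14], so the cost of that step is compared with the integer optimum. Our task is to compare it with the value of the relaxation, and this is where $t$ and $r$ enter.

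We use several established techniques:

- moats [10] and the greedy selection of centers [15];
- the averaging over rotations of a tour [11];
- the expander construction of Leighton & Rao [13];
- a tree inequality, (7) below, modeled on the truncated knapsack tree inequalities [1, 7].

A random partition of $W\subseteq V_n$ has *cost at most $\alpha$* if it cuts each edge $uv\in E$ inside $W$ with probability at most $\alpha y_{uv}$. We need the following known decomposition results.

**Lemma 2** ([3, 4]). *Let $y\ge0$ satisfy (1), let $\Delta>0$, and suppose that $|N(v,\Delta/2)\cap W|\le2m$ for all $v\in W$. Then $W$ has a random partition into sets of diameter at most $\Delta$, of cost at most $\beta/\Delta$, where $\beta=O(\log(1+m))$. If $G$ has no $K_h$ minor, one may instead take $\beta=O(\log h)$.*

*Proof.* Choose $\theta\in[\Delta/4,\Delta/2]$ and an order of $W$ uniformly at random. Assign each node to the first node within distance $\theta$ of it.

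If $u$ and $v$ are separated, then, possibly after exchanging them, the node to which $u$ is assigned is farther than $\theta$ from $v$. The $j$th nearest node to $u$ plays this role with probability at most $4y_{uv}/(j\Delta)$, and only $j\le2m$ can occur. Hence $\beta=8\sum_{j\le2m}1/j$ suffices.

By [4, Theorem 2], every $K_h$-minor-free graph with edge lengths has a random partition into sets of shortest-path diameter at most $\Delta$ that cuts an edge of length $x$ with probability $O(\log h)\,x/\Delta$. Apply this to $G$ with lengths $y$ and restrict the partition to $W$. By (1), shortest-path distances are at least the distances $y_{uv}$. □

In what follows, $\beta\ge1$ is a value for which Lemma 2 holds.

## 2. Rounding with PBC inequalities

Throughout this section we fix $y\in\mathcal R_{t,r}$ and $\varepsilon=1/1600$. We first reduce the problem to shores of small diameter. We then attach three quantities to such a shore, show that one of them must be large, and give a way to cut the shore in each case.

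### 2.1. Overfull shores

**Lemma 3.** *There is a random partition of $V_n$, of cost $O(\beta)$, in which every shore with more than $b$ nodes has diameter at most $\varepsilon$.*

*Proof.* If every ball $N(v,\varepsilon/4)$ has at most $2m$ nodes, apply Lemma 2 with $\Delta=\varepsilon/2$.

Otherwise let $|N(o,\varepsilon/4)|>2m$. By (4) this ball has at most $2b$ nodes, so $m=a$. Separate $N(o,\theta)$ from its complement, with $\theta$ uniform in $[\varepsilon/4,\varepsilon/2]$. The cost is at most $4/\varepsilon$, the ball has diameter at most $\varepsilon$, and its complement has fewer than $n-a=b$ nodes. □

Call $U$ *overfull* if it has diameter at most $\varepsilon$ and its *excess* $k=|U|-b$ is positive. Then (4) gives $k\le\varepsilon|U|$, so $k\le b/2$ and $k\le m$.

**Definition 1.** Let $U$ be overfull with excess $k$. For $v\in U$, let $\rho(v)$ be the least $\theta$ with $|N(v,\theta)\cap U|\ge k$. Scan $U$ in nondecreasing order of $\rho$, and make $v$ a *center* unless an earlier center is within distance $4\rho(v)$ of it. Let

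- $\tau$ be the length of a minimum spanning tree on the centers,
- $M$ be the length of a minimum spanning tree on $U$,
- $D=\sum_{v\in U}\rho(v)$.

We have $\rho\le\varepsilon$ and $|\rho(u)-\rho(v)|\le y_{uv}$. Every node $v$ has a center within distance $4\rho(v)$. Distinct centers $c,c'$ satisfy $y_{cc'}>4\max\{\rho(c),\rho(c')\}$.

### 2.2. What the inequalities imply

**Lemma 4.** *Every overfull $U$ satisfies $M\ge1$ and $2b\tau+4D\ge k$.*

*Proof.* Doubling a spanning tree and taking shortcuts gives a cycle through $U$ of length at most $2M$. Hence $M\ge1$ by (3). For a center $o$ and any $v\in U$ we have $y_{ov}\le\tau+4\rho(v)$. Sum over $v$ and apply (4). □

The PBC inequalities allow us to reduce the coefficient $2b$ of $\tau$. Let
$$\kappa=\Big\lceil\frac{b-1}{t-1}\Big\rceil-1.$$
Then $\kappa\le\min\{b,2b/t\}$, and (5) is equivalent to $\kappa\le\min\{a,r\}$.

**Lemma 5.** *Let $U$ be overfull with excess $k$, and suppose that one of the following holds:*

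*(a) $k\ge\kappa$, $\ell=\lceil k/r\rceil$, and $R=s=\lceil k/\ell\rceil$;*

*(b) $k<\kappa\le\min\{a,r\}$, $\ell=1$, $s=k$, and $R=\kappa$.*

*Then*
$$R\tau+6M+8D/\ell\ge s/7.\tag{6}$$

*Proof.* Let $T$ be a rooted spanning tree on $U$. For $e\in T$, let $U_e$ be the set of nodes below $e$, and let $n_e=|U_e|$. We show that
$$\sum_{e\in T}\min\{R,\,1+n_e/\ell\}\,y_e\ge s/7,\tag{7}$$
and then choose $T$.

*Construction of a PBC.* Put $K=\max\{k,\kappa\}$ and $q=\lceil(b+K)/(K+1)\rceil$. In both cases
$$K\le b,\qquad 2\le q\le\min\{t,b\},\qquad R=\lceil K/\ell\rceil\le r,\qquad R\ell\le2K.$$

Arrange $U$ on a circle in depth-first order, so that every $U_e$ is an arc. Since $q(K+1)\ge|U|$, we can mark $q$ positions with at most $K$ unmarked positions between consecutive marks. Rotate the marks uniformly at random, and take the marked nodes as common nodes.

Divide the nodes between two consecutive common nodes into runs of $\ell$ consecutive nodes, the last run possibly being shorter. Each run, in its circular order, is the interior of a path of that block. This uses at most $R$ paths in each block.

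In case (b), the number of unused places for paths is $qR-(|U|-q)\ge R-s$. There are $a-k\ge R-s$ nodes outside $U$. Fill $R-s$ of the places with paths whose only inner nodes are distinct nodes outside $U$. Each of these paths has length at most 2.

In both cases, fill all remaining places with single edges. At least $R$ paths have inner nodes, so for $q=2$ they can be paired into cycles that repeat no edge.

Deleting $R-1$ paths leaves at least $b+k-(R-1)\ell\ge b+1$ nodes in case (a), and at least $b+R-(R-1)=b+1$ nodes in case (b). Thus the PBC has length at least $2R$; when $R=1$ this follows from (3). The paths that lie within $U$ therefore have total length at least $2s$.

*Comparison with $T$.* Let $X_e$ count, with multiplicity, the edges of these paths that have exactly one end in $U_e$. By (1),
$$2s\le\sum_{e\in T}X_ey_e .$$

We claim that $X_e\le2R$. If both $U_e$ and its complement contain common nodes, exactly two blocks are crossed, and each of their paths is crossed at most once. Otherwise one of the two arcs lies inside a single block, whose paths are crossed at most twice each.

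If $U_e$ contains no common node, it meets at most $n_e/\ell+2$ runs, so $X_e\le2n_e/\ell+4$. The probability that it contains a common node is at most $n_eq/|U|$, and
$$\frac{Rq}{|U|}\le\frac{2K}{\ell}\cdot\frac{b+2K}{(K+1)b}\le\frac6\ell .$$
It follows that $\mathbb E X_e\le14\min\{R,1+n_e/\ell\}$, which proves (7).

*Choice of $T$.* Start with a minimum spanning tree on the centers, rooted at a center. Take a path of length at most $2M$ through all other nodes of $U$. Break it into pieces of $\ell$ nodes, the last piece possibly being shorter. In each piece, join a node of smallest $\rho$ to its nearest center.

The joining edges of the full pieces have total length at most $4D/\ell$, and that of a short piece has length at most $M$. Every edge outside the tree on the centers has $n_e\le\ell$. Hence the left-hand side of (7) is at most $R\tau+2(3M+4D/\ell)$. □

### 2.3. Three ways to cut an overfull shore

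In the next three lemmas, $U$ is overfull with excess $k$.

**Lemma 6.** *If $\tau>0$, then $U$ has a random feasible partition of cost at most $8/\tau$.*

*Proof.* For $\theta\ge0$, join two centers when their distance is at most $\theta$. Consider the pairs $(C,\theta)$ in which $C$ is a component of this graph and $C$ does not contain all centers. Measure these pairs by Lebesgue measure in $\theta$. Their total measure is at least $\tau$, since $\tau$ is the integral of the number of components minus one.

Call a pair *good* if $\rho(c)\le\theta/2$ for some $c\in C$. Every pair with $|C|\ge2$ is good. A singleton $\{c\}$ is a component for $\theta\in[0,\nu)$, where $\nu>4\rho(c)$ is the distance to the nearest other center. It is good for all $\theta\in[\nu/2,\nu)$. So the good pairs have measure at least $\tau/2$.

Choose a good pair uniformly, and let $S$ consist of the nodes of $U$ within distance $\theta/2$ of $C$. Then $|S|\ge k$. A center $c'\notin C$ has distance more than $\max\{\theta,4\rho(c')\}$ from $C$, so $N(c',\rho(c'))$ is disjoint from $S$. Thus $|U\setminus S|\ge k$ as well, and $\{S,U\setminus S\}$ is feasible.

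Let $c$ be a center nearest to $u$. If $u\in S$ and $v\notin S$, then $c\in C$ and $y_{uc}\le\theta/2<y_{uc}+y_{uv}$. Such pairs have measure at most $2y_{uv}$. By symmetry, $uv$ is cut with probability at most $4y_{uv}/(\tau/2)$. □

**Lemma 7.** *If $s\ge1$ is an integer and $M\ge s/200$, then $U$ has a random partition of cost $O(1)$ whose shores have at most $|U|-s$ nodes.*

*Proof.* Now join two nodes of $U$ when their distance is at most $\theta$. For $C\subsetneq U$, let $z_C$ be the measure of the set of $\theta\ge0$ for which $C$ is a component. The sets with $z_C>0$ form a laminar family, and
$$z_C\le\varepsilon,\qquad\sum_Cz_C\ge M,\qquad\sum_{C:\,u\in C,\ v\notin C}z_C\le y_{uv}.$$

Select each $C$ independently with probability $1600z_C$. The number of selected sets has mean at least $8s$ and variance at most its mean. By Chebyshev's inequality it exceeds $2s$ with probability at least $1/2$. Condition on this event, which at most doubles any probability.

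Put two nodes in the same shore when they belong to the same selected sets. A laminar family on $p$ points has at most $2p-1$ nonempty members, so there are at least $s+1$ shores. The cost is at most $2\cdot2\cdot1600$. □

**Lemma 8.** *If $D\ge k/200$, then $U$ has a random feasible partition of cost $O(\beta)$.*

*Proof.* Choose $\xi$ uniformly in $[0,1)$. For $j\in\mathbb Z$, let
$$\Delta_j=2^{j+\xi},\qquad W_j=\{v\in U:2\Delta_j\le\rho(v)<4\Delta_j\}.$$
A ball of radius $\Delta_j$ about a node of $W_j$ contains fewer than $k\le m$ nodes of $U$. We may therefore apply Lemma 2 to $W_j$ with $\Delta=\Delta_j$, and the resulting clusters have fewer than $k$ nodes each.

Fix the clusters, and select each cluster of $W_j$ independently with probability $3200\Delta_j\le1$. The total size of the selected clusters has mean at least $800D\ge4k$ and variance at most $k$ times its mean. By Chebyshev's inequality it is at least $k$ with probability at least $5/9$. Condition the selection on this event. The selected clusters and the remainder of $U$ then form a feasible partition.

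Consider an edge $uv$ with $\rho(u)\ge\rho(v)$. If $\rho(u)=0$, the edge is never cut. Otherwise, the probability that $u$ and $v$ do not lie in a common $W_j$ is at most
$$\min\Big\{1,\log_2\frac{\rho(u)}{\rho(v)}\Big\}\le2\Big(1-\frac{\rho(v)}{\rho(u)}\Big)\le\frac{2y_{uv}}{\rho(u)}.$$
So they fail to share a cluster with probability at most $(2+4\beta)y_{uv}/\rho(u)$. Given the clusters, a cluster containing $u$ or $v$ is selected with probability at most $6400\rho(u)$. Both events are necessary for $uv$ to be cut, and the product of the two bounds is $O(\beta)y_{uv}$. □

**Proposition 9.** *For every $y\in\mathcal R_{t,r}$ there is a random feasible partition of $V_n$ of cost $O(\beta+A+B)$.*

*Proof.* Let $\Gamma=1+A+2B$. Apply Lemma 3, and treat each overfull shore $U$ according to its excess $k$ as described below. Lemmas 6 and 8 finish the treatment. Lemma 7 leaves at most one overfull shore, because $|U|\le3b/2$, and we then continue with that shore.

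*Case 1: $k\le\Gamma$.* Lemma 4 gives $M\ge1$, and we apply Lemma 7 with $s=1$. This case occurs at most $\Gamma$ times.

*Case 2: $k>\Gamma$ and $k\ge b/\Gamma$.* By Lemma 4, either $\tau\ge1/(4\Gamma)$ or $D\ge k/8$. Lemma 6 or Lemma 8 finishes at cost $O(\Gamma+\beta)$.

*Case 3: $\Gamma<k<b/\Gamma$.* If $k\ge\kappa$, use Lemma 5(a), in which $R/s=1$.

Suppose that $k<\kappa$. Then $\Gamma<\min\{a,\sqrt b,2b/t\}$. Since $\Gamma>2B$, condition (5) must hold. So Lemma 5(b) applies, and
$$R/s=\kappa/k\le2b/(t\Gamma)\le\Gamma .$$

In either situation $s\ell\ge k$, and (6) yields at least one of
$$\tau\ge\frac1{21\Gamma},\qquad D\ge\frac k{168},\qquad M\ge\frac s{126}.$$
The first two alternatives let us finish at cost $O(\Gamma+\beta)$. In the third, Lemma 7 reduces the excess by at least $s$ at cost $O(1)$.

Here $s=k$ if $k\le r$, and $s\ge r/2$ if $k>r$. The third alternative is therefore used at most
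$$1+2\min\{a,b/\Gamma\}/r\le1+2\Gamma$$
times, where the inequality follows from $\Gamma\ge A$.

At any time an edge lies in at most one overfull shore. Adding the conditional probabilities of cutting it over all steps gives the stated cost. □

## 3. Fractional points that satisfy the PBC inequalities

In this section we show that none of the three terms can be avoided. The terms $A$ and $B$ arise on forests, from a single family of points. The logarithmic term arises on expanders.

### 3.1. Points with three clusters

**Definition 2.** Let $g,k$ be integers with $2\le g\le k\le a$ and $16gk\le b$. Choose a set $X$ of $b+k$ nodes and divide it as evenly as possible into three *clusters*. Call the nodes outside $X$ *isolated*. With $\mu=4k/(gb)$ and $\lambda=1/g$, define $y=y^{g,k}$ on distinct nodes by
$$y_{uv}=\begin{cases}\mu&\text{if $u,v$ are in the same cluster,}\\ \mu+\lambda&\text{if $u,v$ are in different clusters,}\\ 1&\text{if $u$ or $v$ is isolated.}\end{cases}$$

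Each cluster has between $b/3$ and $b/2$ nodes, and $\mu+\lambda\le9/16$.

**Lemma 10.** *The point $y^{g,k}$ satisfies the bounds and (1)–(3). There are weights $w\ge0$ on a forest such that $\mathrm{OPT}(w)\ge(g/10)\,w^Ty^{g,k}>0$.*

*Proof.* The bounds and (1) are immediate. Every edge has length at least $\mu\ge4/b$, which gives (3). Inequality (2) is clear for isolated nodes, and for $i\in X$ we have
$$y(\delta(i))\ge(a-k)+2b\lambda/3\ge a.$$

Span each cluster by a star with edges of weight 1. Connect the three star centers by two edges of weight $k$. A feasible partition either cuts one of these two edges or separates at least $k$ leaves from the shore of the star centers. Hence $\mathrm{OPT}(w)\ge k$, whereas
$$w^Ty\le(b+3k)\mu+2k\lambda\le10k/g.\qquad\square$$

**Proposition 11.** *The point $y^{g,k}$ belongs to $\mathcal R_{t,r}$ in each of the following cases:*

*(i) $k=rg$;*

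*(ii) $g=k$ and $16tk^2\le b$;*

*(iii) $g=k$, $16tk\le b$, and (5) fails.*

*Proof.* Let $H$ be a valid PBC with $q\le t$ common nodes and $s$ cycles, where $2\le s\le r$. Counted with multiplicity, it has at least $b+1$ edges. In case (i) this gives $y(H)\ge b\mu=4r$, as required.

In the other two cases $\mu=4/b$, $\lambda=1/k$ and $t\le b/2$. If a common node is isolated, every cycle has length at least 2. So assume that all common nodes lie in $X$.

Call a path *internal* if it contains no isolated node. Let $p$ be the number of other paths, and put $\sigma=s-p$. Each of these $p$ paths has length at least 2, so we may assume $\sigma\ge1$.

Delete these $p$ paths and the $\sigma-1$ largest internal paths. At least $b+1$ nodes remain, all of them in $X$. Consequently,
$$\text{the $\sigma-1$ largest internal paths have total size at most $k-1$.}\tag{8}$$

*Case (ii).* It suffices to show that the internal paths have total length at least $2\sigma$. Their length is at least $\mu(b+1-t)\ge2$, which settles $\sigma=1$.

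Let $\sigma\ge2$. By (8), each remaining path has size at most $L=k/(\sigma-1)$. We claim that at least $b/(2tL)$ internal paths meet two clusters.

If all common nodes lie in one cluster, more than $b/2$ of the remaining nodes lie in other clusters, and the claim follows. Otherwise, at least two blocks have their two ends in different clusters. These blocks contain at least $2s-p\ge s$ internal paths. Counting the remaining nodes gives $b+1\le t+tsL$, so $s\ge b/(2tL)$, and the claim follows again.

The internal paths thus have length at least
$$\frac{\lambda b}{2tL}=\frac{b(\sigma-1)}{2tk^2}\ge8(\sigma-1)\ge2\sigma .$$

*Case (iii).* Let $\ell$ be the size of the $s$th largest path of $H$. Proposition 1 gives
$$b+1\le q+(qs-s+1)\ell,\qquad |V(H)|\ge b+1+(s-1)\ell.\tag{9}$$
Since $q\le b/2$, we have $\ell\ne0$. If $\ell=1$, then (9) gives $(q-1)(s+1)\ge b-1$ and $s\le a$. This implies (5), contrary to assumption.

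Hence $\ell\ge2$. The first part of (9) gives $s\ell\ge b/(2t)$, so
$$(s-1)(\ell-1)\ge s\ell/4\ge2k.$$

By (9), the number $z$ of isolated nodes in $H$ is at least $(s-1)\ell+1-k$. At least $\sigma$ internal paths have size at least $\ell\ge2$. Thus (8) gives $\sigma-1\le(k-1)/2$, that is, $p\ge s-1-(k-1)/2$.

A path with $j\ge1$ isolated nodes has length at least $j+1$. Therefore
$$y(H)\ge z+p\ge2(s-1)+(s-1)(\ell-1)-\tfrac32(k-1)\ge2s.\qquad\square$$

### 3.2. Strengthened PBC inequalities and multistars

Two further classes are treated in [17]. Both can have negative coefficients.

The *strengthened PBC inequalities* have two common nodes $i_1,i_2$. These are joined by $s$ paths of size $\ell$ and by $s'\le s$ further paths, whose sizes lie between 1 and $\ell$ and add up to $b-1-\ell$. The number of nodes exceeds $2b$. With $F$ the edge set of these paths and $\bar s=\lfloor(b-1)/\ell\rfloor+1$, the inequality is
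$$y(F)+(\bar s-s')y_{i_1i_2}\ge2s.\tag{10}$$

The *multistar inequalities* [16] are defined by disjoint sets $S,T$ and an integer $1\le d\le b-1$, with $|S|\ge2$ and $|T|=(b-1)|S|-d$. In terms of $x=1-y$ they read
$$x(\delta(S,T))+(2-d)\,x(E_n(S))\le|T|.\tag{11}$$

**Proposition 12.** *Every point $y^{k,k}$ of Definition 2 satisfies all inequalities (10) and (11).*

*Proof.* Recall that $b\ge16k^2$, $\mu=4/b$ and $\lambda=1/k$.

*Inequality (10).* Put $\eta=y_{i_1i_2}$, and call the length of a path minus $\eta$ its *surplus*. Surpluses are nonnegative, and the left-hand side of (10) is their sum plus $(s+\bar s)\eta$.

Suppose that $p$ paths have an isolated inner node. Each of them has surplus at least $2-\eta$. Let $\sigma=s-p$, and let $\Sigma$ be the total surplus of the other paths. It suffices to prove
$$\Sigma+(\sigma+\bar s)\eta\ge2\sigma .$$
This holds for $\sigma\le0$, because $0\le\eta\le1$.

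Let $\sigma\ge1$. The other paths have at least $b-1+(\sigma-1)\ell$ inner nodes, all in $X$. Hence $(\sigma-1)\ell\le k+1$, and these inner nodes include all but at most $k+1$ nodes of $X$.

If a common node is isolated, then $\eta=1$. Also $\sigma\le\bar s$, because $\bar s\ell\ge b>k+1$, and we are done.

Otherwise, take a cluster that contains neither common node. The paths counted in $\Sigma$ visit at least $b/3-k-1\ge b/4$ of its nodes, so at least $b/(4\ell)$ of them enter it. Each inner node contributes $\mu$ to the surplus, and each path entering this cluster contributes at least a further $\lambda$. Therefore
$$\Sigma\ge\mu(b-1)+\frac{\lambda b}{4\ell}\ge2+\frac{b(\sigma-1)}{4k(k+1)}\ge2\sigma .$$

*Inequality (11).* Let $f(i)=b-1-x(\delta(i))\ge0$ be the slack of (2) at $i$. The left-hand side of (11) is at most $\sum_{i\in S}x(\delta(i))-d\,x(E_n(S))$. It therefore suffices to prove
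$$\sum_{i\in S}f(i)+d\,x(E_n(S))\ge d.$$

If $S$ contains an isolated node $i$, then $f(i)=b-1\ge d$. If $S\subseteq X$ and $|S|\ge3$, then $x(E_n(S))\ge3\cdot7/16>1$. Finally, if $S=\{i,j\}\subseteq X$, then
$$f(i)+f(j)\ge2\big(b\mu+\tfrac23b\lambda-k\big)\ge b(\mu+\lambda)\ge d\,y_{ij}.\qquad\square$$

### 3.3. Points on expanders

There is a constant $h_0>0$ such that, for every $n\ge5$, some 4-regular graph on $n$ nodes has $|\delta(S)|\ge h_0|S|$ whenever $|S|\le n/2$. This follows from [2] for large $n$, and any connected 4-regular graphs will do for the remaining $n$.

**Proposition 13.** *For all $t$ and $r$, $\gamma_{t,r}(n,b)=\Omega(\log(1+m))$.*

*Proof.* Since $\gamma_{t,r}\ge1$, we may assume $m\ge16$. Let $L$ be the largest integer with $4L4^L\le m$. Give weight 1 to the edges of a graph as above, and let $\mathrm{dist}$ denote its graph distance. Define
$$\omega=\min\{1,5a/n\},\qquad y_{uv}=\omega\min\{1,\mathrm{dist}(u,v)/L\}.$$

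If $\omega<1$, then $b>4n/5$ and $\omega b>4a$. In both cases, $\omega b\ge m\ge4L4^L$. At most $4^L$ nodes have graph distance less than $L$ from a given node.

The bounds and (1) are clear. Inequality (2) follows from $y(\delta(i))\ge\omega(n-4^L)\ge a$. Every edge has length at least $\omega/L$, which gives (3).

Consider a valid PBC with $q$ common nodes and $s\ge2$ cycles. If $q\ge2L/\omega$, every cycle has length at least 2. Otherwise, the set $W$ of nodes at graph distance less than $L$ from a common node satisfies $|W|\le q4^L\le b/2$. Every path that contains a node outside $W$ has length at least $2\omega$.

If $\omega=1$, Proposition 1 shows that there are at least $s$ such paths.

If $\omega<1$, delete the $s-1$ largest paths. Their total size is less than $a$, so every remaining path has size at most $a/(s-1)\le2a/s$. More than $b/2$ remaining nodes lie outside $W$, so they occupy at least $bs/(4a)$ paths. These paths have total length at least $\omega bs/(2a)\ge2s$. Thus $y\in\mathcal R_{t,r}$.

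In a feasible partition, either all shores have at most $n/2$ nodes, or the complement of the largest shore has between $a$ and $n/2$ nodes. In both cases at least $h_0a/2$ edges are cut. On the other hand, $w^Ty=2n\omega/L\le10a/L$. The gap is therefore at least $h_0L/20$. □

## 4. The integrality gaps

We can now state the main result and derive its consequences for particular classes of PBC inequalities.

**Theorem 14.** *For all integers $n>b\ge2$, $t\ge2$ and $r\ge1$,*
$$\gamma_{t,r}(n,b)=\Theta\big(\log(1+m)+A+B\big).$$
*For weights supported on $K_h$-minor-free graphs, $h\ge3$, the worst-case gap is $O(\log h+A+B)$. It is $\Omega(1+A+B)$ already on forests.*

*Proof.* The upper bounds follow from Lemma 2 and Proposition 9, by taking the expected weight of the random multicut. Proposition 13 gives the logarithmic lower bound.

For the other terms, apply Lemma 10 and Proposition 11 with the following parameters.

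- For $A$, take $g=\lfloor A/4\rfloor$ and $k=rg$, and use case (i).
- For $B$ when (5) holds, take $g=k=\lfloor B/4\rfloor$, and use case (ii). Here $k\le a$, because (5) implies $b/t\le a+1$.
- For $B$ when (5) fails, take $g=k=\lfloor B/16\rfloor$, and use case (iii).

Whenever $g\ge2$, the requirements of Definition 2 are met and the gap on a forest is at least $g/10$. If $g<2$, the term in question is bounded by a constant. The gap of at least 1 on a spanning path then suffices. □

The first consequence concerns the inequalities studied in [17].

**Corollary 15.** *The relaxation given by the bounds and (1)–(3) has gap $\Theta(\min\{n-b,\sqrt b\})$. The gap keeps this order, even on forests, after adding all PBC inequalities with two common nodes, all strengthened PBC inequalities (10), and all multistar inequalities (11).*

*Proof.* The upper bound is Theorem 14 with $r=1$. For the lower bound, take $k=\lfloor\min\{a,\sqrt{b/32}\}\rfloor$, which we may assume to be at least 2. Apply Lemma 10, Proposition 11(ii) with $t=2$, and Proposition 12 to $y^{k,k}$. □

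**Corollary 16.** *With all PBC inequalities, the gap is $\Theta(\log(1+\min\{n-b,b\}))$. For $n\ge2b$ and $b\to\infty$, we have $\gamma_{t,r}(n,b)=O(\log b)$ if and only if $\min\{t,r\}=\Omega(b/\log^2b)$.*

*Proof.* For $t=r=n$, condition (5) holds and $A,B\le1$.

Now let $n\ge2b$. If $r\le b$, then $A=\sqrt{b/r}$, and if $t\le b$, then $B\ge\sqrt{b/t}$. This gives necessity. Conversely, if $t,r=\Omega(b/\log^2b)$, then (5) holds for large $b$, and $A,B=O(\log b)$. □

The gap can change abruptly at the boundary of (5).

**Corollary 17.** *Let $b=j^2+1$ and $t=j+1$, where $j\ge3$.*

- *For $n\ge2b$, the gap is $\Theta(b^{1/2})$ when $r=j-2$, and $\Theta(b^{1/4})$ when $r=j-1$.*
- *For $r\ge b$, the gap is $\Theta(b^{1/2})$ when $n=b+j-2$, and $\Theta(b^{1/4})$ when $n=b+j-1$.*

*Proof.* Here (5) reads $\min\{a,r\}\ge j-1$. Substitute in Theorem 14. □

The reason for the jump can be seen in Lemma 5(b). A path with one inner node has length at most 2, which is exactly what one more cycle adds to the right-hand side. Remote nodes can therefore be used to enlarge the blocks without loss, provided that all paths have size at most 1. Condition (5) says when the blocks can be made large enough in this way. A path through two isolated nodes has length at least 3, so the same device fails below the threshold.

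## 5. Concluding remarks

We have determined the order of the worst-case strength of PBC inequalities as a function of the numbers of common nodes and cycles. The facets with two common nodes leave the order of the gap unchanged, while the whole class reduces it to a logarithm.

When $2n\le3b+2$, the results also apply to the simple bisection problem with the same relaxations. In that range the two smallest of three or more shores can always be merged, so the two problems have the same optimum for nonnegative weights.

The upper bound uses PBCs of a very regular form. For each overfull shore it needs only the rotations of one PBC, built from the tree in Lemma 5. These PBCs are natural candidates for the heuristic separation called for in [17]. We have not tested them computationally.

Our arguments use unit node weights throughout. We leave open the corresponding trade-off for the PBC inequalities of [7] with general node weights.
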